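\documentclass[10pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[One election, four committees]{One election, four committees: a simpler
worst-case analysis of the voter bloc criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graham-Squire, Jones, and McCune determined how far a winning committee can move
when ballots that rank only losers, or only winners, are removed. Their analysis
covers Scottish STV, Meek STV, the expanding approvals rule, and two versions of
the Chamberlin-Courant rule, and it uses seven families of profiles. We reprove
it for every committee size with two. The first family, in which only the number
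of bullet votes for one candidate varies, gives ten of the eleven worst cases.
The second is a smaller copy of one of the original examples.
\end{abstract}

\maketitle

\section{Introduction}

This article gives a simpler proof of the worst-case theorem for the voter bloc
criteria of Graham-Squire, Jones, and McCune \cite{GJM}. The idea can be seen in
a three-seat election held under the single transferable vote (STV). Candidates
$A_1,A_2,A_3$ receive $96,96,95$ \emph{bullet votes}, that is, ballots naming
nobody else, and $B_1,B_2,B_3$ receive $90,90,89$. Thirty more voters rank a
seventh candidate $X$ first, and each $B_i$ is the second choice of ten of them.
Now give $X$ some bullet votes. With none, $X$ drops out at once, and the
transfers elect $\{B_1,B_2,B_3\}$. With $61$, $X$ outlasts the $B_i$, and the
winners are $\{A_1,A_2,A_3\}$. With $160$, $X$ is elected with a small surplus,
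and the winners are $\{X,A_1,A_2\}$. With $4020$, the surplus is large, and the
winners are $\{X,B_1,B_2\}$. Comparing these outcomes, we see that removing a
loser's ballots can change every seat, that removing a winner's ballots can
change every seat, and that removing a winner's ballots can change every seat but
that winner's own.

Propositions 3.1, 3.3, and 3.4 of \cite{GJM} say that all three things can happen,
for any number of seats, under Scottish STV, Meek STV \cite{HWW}, and a version of
the expanding approvals rule \cite{AL} for truncated ballots. They also say that
the second can happen under the optimistic and pessimistic versions of the
Chamberlin-Courant rule \cite{CC}. Propositions 3.2 and 3.5 add that, ties aside,
the Chamberlin-Courant committee does not change when the removed ballots rank
only losers, or only winners who stay elected. We take these five propositions
together as the main theorem of \cite{GJM}, and prove them as Theorem~\ref{main}.
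We do not treat that paper's empirical results or its separate proposition on
scoring rules.

We know of no other proof of the theorem. Among later work, Aziz et al.\
\cite{ALPPR} give a rule which is proportional for solid coalitions and is
unaffected by the removal of ballots ranking only losers, and Lieberman and Jones
\cite{LJ} study strategic voting with partial ballots.

The mechanisms we use are not new. In \cite{GJM}, Table~5 lifts one slate over
another by eliminating a pivotal candidate, and Table~8 does so with a pivotal
candidate's surplus. McCune \cite[Proposition~2]{Mc} also lets a small transfer
decide between two nearly tied slates. Our contribution is a single family of
profiles which contains both mechanisms and serves all five methods. On this
family the three sequential methods share one analysis, which comes down to asking
whether $X$ passes on more or less than $3/5$ of each ballot. The
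Chamberlin-Courant score is additive once we decide whether $X$ has a seat. We
need no limits and no exchange argument, and the proof allows for the rounded
Scottish quota and the falling Meek quota. The two short arguments that remain,
one for the expanding approvals rule and one for the positive results, are
condensed from \cite{GJM}.

Section~\ref{prelim} defines the methods and criteria, Section~\ref{worst}
contains the proof, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

A \emph{profile} $P$ consists of $V$ ballots, each a strict ranking of some of the
$m$ candidates. We write $W(P,k)$ for the committee of size $k$ chosen by the
method under discussion. As in \cite{GJM}, the criteria refer to elections with a
unique winning committee. In every profile we construct, the winning committee is
the same however ties are broken.

\subsection{Multiwinner Voting Methods}

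The first three methods proceed in stages. A candidate who is neither elected nor
eliminated is \emph{continuing}. The count stops when $k$ candidates are elected,
or when only $k$ remain uneliminated, in which case those $k$ win.

\medskip
\textbf{Scottish STV}. The quota is $q=\lfloor V/(k+1)\rfloor+1$. Each ballot
starts with weight $1$ and counts toward the \emph{tally} of its highest-ranked
continuing candidate, if any. A candidate with tally $t\ge q$ is elected and keeps
$q$ votes, and the ballots in that tally move on with their weights multiplied by
$1-q/t$. If nobody reaches the quota, a candidate with the lowest tally is
eliminated. Our proofs apply equally to the quota $V/(k+1)$ used in
\cite[Section~3]{GJM}.

\medskip
\textbf{Meek STV} \cite{HWW}. Each ballot offers one vote to its candidates in
order. A continuing candidate keeps all that is offered, an eliminated candidate
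keeps none, and an elected candidate $C$ keeps a fraction $w_C$ and passes on the
rest. A candidate's tally is the total amount kept, and the quota $q$ is the sum
of all tallies divided by $k+1$. At each stage the fractions $w_C$ are reset so
that every elected candidate has tally $q$. Continuing candidates with tally at
least $q$ are then elected. If there are none, a continuing candidate with the
lowest tally is eliminated.

\medskip
\textbf{Expanding Approvals Rule (EAR)} \cite{AL}, as adapted in \cite{GJM}. The
quota is $q=V/(k+1)$. Ballots start with weight $1$, and the \emph{depth} $j$
starts at $1$. A continuing candidate's tally is the total weight of the ballots
ranking that candidate in the top $j$ places. If the largest tally $t$ is at least
$q$, its owner is elected and the weights of the ballots in that tally are
multiplied by $1-q/t$. Otherwise $j$ increases by one. Once $j$ covers every ballot
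and nobody reaches the quota, the candidate with the largest tally is
elected.\footnote{The description in \cite{GJM} applies this last step at $j=k$.
Our ballots have length at most two, so for $k\ge2$ this makes no difference. For
$k=1$ a literal reading would turn EAR into plurality, for which
Theorem~\ref{main}(a) fails. The proof of \cite[Proposition~3.1]{GJM} counts
second choices for every $k$, and so do we.} It will not matter whether or by how
much the ballots in that tally then lose weight.

\medskip
\textbf{Chamberlin-Courant Rule (CC)} \cite{CC}. A ballot gives a committee $m-r$
points, where $r$ is the best position of a committee member on the ballot. A
ballot of length $\ell$ which ranks no member gives $m-\ell-1$ points in the
optimistic model (\textbf{CC OM}) and $0$ points in the pessimistic model
(\textbf{CC PM}). The committee with the highest total score wins.

\subsection{Losing and Winning Voter Bloc Criteria}

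\begin{definition}[\cite{GJM}]
Let $P'$ be obtained from $P$ by removing ballots which rank only candidates from
a set $R$, and put $W=W(P,k)$ and $W'=W(P',k)$. A method satisfies
\begin{itemize}
\item \textbf{independence of losing voter blocs} (ILVB) if $R\cap W=\emptyset$
always implies $W'=W$;
\item \textbf{independence of winning voter blocs} (IWVB) if $R\subsetneq W$
always implies $W\setminus R\subseteq W'$;
\item \textbf{IWVB}$^*$ if $R\subsetneq W$ and $R\subseteq W'$ always imply $W'=W$.
\end{itemize}
\end{definition}

\section{Worst Case Analyses}\label{worst}

\begin{thm}[Graham-Squire, Jones, and McCune]\label{main}
Let $k\ge1$. For each of {\rm(a)--(c)} and each method listed there, there are a
profile $P$, a candidate $X$, and a profile $P'$ obtained from $P$ by removing
bullet votes for $X$, with the stated property.
\begin{enumerate}
\item[(a)] (ILVB; Scottish STV, Meek STV, EAR) $X\notin W(P,k)$ and
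$W(P,k)\cap W(P',k)=\emptyset$.
\item[(b)] (IWVB; all five methods) $X\in W(P,k)$ and
$W(P,k)\cap W(P',k)=\emptyset$.
\item[(c)] (IWVB$^*$; Scottish STV, Meek STV, EAR) $W(P,k)\cap W(P',k)=\{X\}$.
\end{enumerate}
In contrast:
\begin{enumerate}
\item[(d)] CC OM and CC PM satisfy ILVB and IWVB$^*$ on elections with a unique
winning committee.
\end{enumerate}
\end{thm}

Put $N=30k$. Let $N_i=N$ for $i<k$ and $N_k=N-1$; the missing vote serves only to
prevent ties. For an integer $T\ge10k$, let $P_T$ be the profile in
Table~\ref{profile}, on the candidates $X,A_1,\dots,A_k,B_1,\dots,B_k$. Thus $T$
is the number of first-place votes for $X$, and lowering $T$ removes bullet votes
for $X$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c||c}
$N_i+6$ & $N_i$ & $10$ & $T-10k$\\
\hline\hline
$A_i$ & $B_i$ & $X$ & $X$\\
\hline
 & & $B_i$ &
\end{tabular}
\medskip
\caption{The profile $P_T$. The first three columns occur once for each
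$i=1,\dots,k$.}
\label{profile}
\end{table}

One observation spares us from following a count to its end. Say that a set $S$ of
$k$ candidates \emph{leads} at a stage if it contains every elected candidate and
no eliminated one, and each continuing member has a larger tally than each
continuing non-member.

\begin{lem}\label{lead}
Under Scottish STV, Meek STV, and EAR, a stage at which $S$ leads elects only
members of $S$ and eliminates only non-members. Hence, if $S$ leads at some stage
and the inequality between the tallies persists, then $S$ wins.
\end{lem}

\begin{proof}
Since the count has not stopped, some member and some non-member are continuing.
Among continuing candidates, the highest tally therefore belongs to a member and
the lowest to a non-member. This settles EAR and all eliminations. If a non-member
reached the quota under STV, then that candidate and the members of $S$ would
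together hold more than $(k+1)q$ votes, which is impossible.
\end{proof}

\begin{prop}[STV and EAR]\label{seq}
Let $k\ge1$. Under Scottish STV and Meek STV,
\[
W(P_T,k)=
\begin{cases}
\{B_1,\dots,B_k\} & \text{if } T=10k,\\
\{A_1,\dots,A_k\} & \text{if } T=N+1,\\
\{X,A_1,\dots,A_{k-1}\} & \text{if } T=2N+10,\\
\{X,B_1,\dots,B_{k-1}\} & \text{if } T=45N.
\end{cases}
\]
The first, third, and fourth lines also hold under EAR.
\end{prop}

\begin{proof}
We have $V=k(2N+6)-2+T>2k(N+6)$, so the initial quota exceeds $N+6$, and no $A_i$
or $B_i$ reaches it on first-place votes. No ballot ranks two candidates other
than $X$. So at every stage, for as long as they are continuing,
\[
A_i \text{ has tally } N_i+6 \qquad\text{and}\qquad
B_i \text{ has tally } N_i+10\theta,
\]
where $\theta$ is the amount that a ballot $X>B_i$ currently contributes to $B_i$.
In each case we estimate $\theta$ and apply Lemma~\ref{lead}.

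\smallskip
\emph{Let $T=10k$.} Then $X$ has the fewest first-place votes, and nobody reaches
the quota. STV eliminates $X$, while EAR moves to depth $2$, where the tally of $X$
stays at most $10k$. From then on $\theta=1$. Since $N_i+10>N+6$, the $B_i$ lead
until the end.

\smallskip
\emph{Let $T=N+1$, under STV.} While $X$ is continuing, $\theta=0$, so $X$ is below
every $A_i$ and above every $B_i$, and the $A_i$ lead. Thus neither $X$ nor any
$B_i$ is elected during this time, and $X$ can be eliminated only after all the
$B_i$. That leaves just the $A_i$ and ends the count.

\smallskip
\emph{Let $T\ge 2N+10$.} Then $V<k(T-4)+T$, so $V/(k+1)+1<T$, and $X$ alone is
elected at the first stage. This finishes the case $k=1$, so assume $k\ge2$. EAR
now moves to depth $2$. Under all three methods $X$ keeps $q$ of its $T$ votes, so
from now on
\[
\theta=1-q/T,
\]
where $q$ is the current quota. Moreover
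\[
N-1\le q\le \frac{V}{k+1}+1<2N+7+\frac T3 .
\]
The lower bound needs an argument only for Meek STV. There, at least $k+1$
candidates are uneliminated, the elected ones hold $q$ votes each, and the
continuing ones, of whom there is at least one, hold at least $N-1$ each. If
$q<N-1$, these tallies would add up to more than $(k+1)q$.

If $T=2N+10$, then $q\ge N-1>\frac25T$ because $N>25$. So $10\theta<6$, and
$\{X,A_1,\dots,A_{k-1}\}$ leads until the end. If $T=45N$, then
$q<17N+7<\frac25T$. So $10\theta>6$, and $\{X,B_1,\dots,B_{k-1}\}$ leads until
the end.
\end{proof}

The first and third lines hold for CC as well.

\begin{prop}[CC]\label{cc}
Let $k\ge2$. Under CC OM and CC PM, $W(P_{10k},k)=\{B_1,\dots,B_k\}$ and
$W(P_{2N+10},k)=\{X,A_1,\dots,A_{k-1}\}$.
\end{prop}

\begin{proof}
Subtract from each ballot's points the amount it gives to a committee containing
none of its candidates, and in the pessimistic model divide by $m-1=2k$. This
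preserves the order of the committees. A bullet vote now gives $1$ point if its
candidate is seated. A ballot $X>B_i$ gives $\alpha$ points if $X$ is seated, and
$\beta$ points if $B_i$ is seated without $X$. Here $(\alpha,\beta)$ is $(2,1)$ or
$(1,1-\frac1{2k})$, so $1\le\alpha\le2$ and $\frac34\le\beta\le1$.

In a committee without $X$, each $A_i$ contributes $N_i+6$ and each $B_i$
contributes $N_i+10\beta>N+6$. The unique best such committee is
$\{B_1,\dots,B_k\}$, and its score $s$ satisfies $k(N+6)<s\le k(N+10)$.

In a committee with $X$, each $A_i$ contributes $N_i+6$ and each $B_i$ only $N_i$.
The unique best such committee is $\{X,A_1,\dots,A_{k-1}\}$, with score
\[
s'=T+10k(\alpha-1)+(k-1)(N+6).
\]
If $T=10k$, then $s'\le 20k+(k-1)(N+6)<s$. If $T=2N+10$, then
$s'>(k+1)N=k(N+30)>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) For both forms of STV, take $P=P_{N+1}$ and $P'=P_{10k}$ in
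Proposition~\ref{seq}.

For EAR we use \cite[Table~4]{GJM} with smaller numbers. For each $i\le k$ take
$k+1$ ballots $A_i>B_i$ and one bullet vote for $B_i$, and add two bullet votes
for $X$. Then $V=(k+1)^2+1$, so $k+1<q<k+2$. Nobody reaches the quota at depth
$1$. At depth $2$ exactly the $B_i$ reach it, on disjoint sets of ballots, so they
win. Without the two votes for $X$ we have $V=(k+1)^2-1$, so $1<q<k+1$, and the
$A_i$ win at depth $1$.

(b) Take $P=P_{2N+10}$ and $P'=P_{10k}$ in Propositions~\ref{seq} and~\ref{cc}.
For CC with $k=1$, take instead one bullet vote for $A_1$ and two for $X$, and
remove the latter two.

(c) Take $P=P_{45N}$ and $P'=P_{2N+10}$ in Proposition~\ref{seq}.

(d) We merge the two arguments of \cite{GJM}. Let $W$ and $W'$ win in $P$ and $P'$.
In the setting of ILVB, each removed ballot ranks no member of $W$, so it gives
$W$ the fewest points it can give. In the setting of IWVB$^*$, each removed ballot
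has its first choice in $W'$, so it gives $W'$ the most points it can give. Either
way, $W'$ scores at least as much as $W$ on the removed ballots. It also does so
on $P'$, and therefore on $P$. As $W$ is the unique winner in $P$, we get $W'=W$.
\end{proof}

We close the section with two remarks which the proof above does not use.

\begin{remark}
Two details of implementation have no effect on the outcomes. First, the Scottish
rules truncate transfer values to five decimal places. This lowers $\theta$ by less
than $10^{-5}$, which could matter only at $T=45N$, and there our bound on $q$
gives $\theta>0.61$. Second, EAR may choose in any way among several candidates
who reach the quota, because in our profiles only eventual winners reach it. In
$P_{10k}$ only the $B_i$ can, since $q>N+6$. For $T\ge2N+10$ only $X$ can, since
$q>2N+6$. The profile in part (a) was checked directly.
\end{remark}

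\begin{remark}
The falling Meek quota does need to be controlled. In the three-seat example of
\cite[Table~9]{GJM}, the reduced profile has $20$ ballots $A>B_i$ and $13$ bullet
votes for $C_i$, for $i=1,2$. The stated winners under both forms of STV are
$\{A,C_1,C_2\}$. Under Meek STV, $A$ is elected and each $B_i$ has $11.75$ votes,
so one of them, say $B_1$, is eliminated. The equations $40w_A=q$ and
$4q=66-20(1-w_A)$ then give $q=92/7$, while $B_2$ has $94/7$ votes and is elected.
So that example is not a worst case for Meek STV. The proposition it illustrates
is nevertheless true, by Theorem~\ref{main}(c).
\end{remark}

\section{Conclusion}\label{conclusion}

Apart from ILVB under EAR and a trivial one-seat case of CC, all the worst cases in
\cite{GJM} occur in one family of elections, with $2k+1$ candidates and ballots of
length at most two. Two slates are nearly tied, one candidate holds the ballots
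that can decide between them, and that candidate's bullet votes determine how much
of those ballots is released. Since the profiles $P_T$ are easy to count, they may
be a useful first test for other multiwinner methods against the voter bloc
criteria.

\end{document}
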